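# A Short Convergence Proof for an Inertial Extragradient Algorithm

Claude

*Autonomous unpublished manuscript*

Abstract—**We give a short proof of the convergence theorem of Guo and Zhao for their self-adaptive inertial extragradient algorithm. The operator is assumed Lipschitz continuous on $R^m$ and pseudomonotone on a closed convex set, a solution is assumed to exist, and the bound $a$ on the inertial parameters is any number in $(0,1)$. One induction shows that the squared distance to a solution, increased by $K/n$ for a suitable constant $K$, is eventually nonincreasing. The Alvarez–Attouch lemma is not needed, and no series is summed. The original statement also admits $a\ge1$, and we show that it is false for every such $a$. Under strong pseudomonotonicity we prove an $O(1/n)$ error bound for every $a>0$, and an R-linear rate when $a$ is small relative to the data. The originally claimed Q-linear rate fails in general.**

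Index Terms—**Variational inequality problem, Extragradient method, Inertial-type algorithm, Pseudomonotone operator, Fejér monotonicity.**

## I. Introduction

Let $C\subseteq R^m$ be nonempty, closed and convex, and let $F:R^m\to R^m$. The variational inequality problem asks for a point $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$

We write $C^*$ for its solution set. Optimality conditions, complementarity problems and many equilibrium models take this form [1].

A basic method for (1) is the extragradient method of Korpelevich [2],

$$\begin{cases}y_n=P_C(x_n-\lambda F(x_n)),\\ x_{n+1}=P_C(x_n-\lambda F(y_n)),\end{cases}$$

whose step size depends on a Lipschitz constant of $F$. Hai [3] avoids this dependence by shrinking the step whenever a local test fails. Inertial methods, which go back to Polyak [4], start each step from an extrapolated point $\omega_n=x_n+a_n(x_n-x_{n-1})$; see [5] for an extragradient version. Guo and Zhao [6] combine the two devices. They take $a_n\le a$ and enforce $a_n\|x_n-x_{n-1}\|^2\le1/n^2$, a safeguard also found in Lorenz and Pock [7, (27)]. Their main result [6, Theorem 3.1] asserts convergence to a solution when $F$ is Lipschitz continuous and pseudomonotone and $C^*\neq\emptyset$.

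The shortest earlier route to such a result that we know is due to Alvarez and Attouch [8]. For $p\in C^*$ and $\varphi_n=\|x_n-p\|^2$, one first obtains

$$\varphi_{n+1}-\varphi_n\le a_n(\varphi_n-\varphi_{n-1})+c_n,\qquad\sum_n c_n<\infty.\tag{2}$$

One then passes to the positive parts of the increments, proves that they are summable, and subtracts their partial sums from $\varphi_n$ to show that $\varphi_n$ converges. Finally one returns to the basic estimate to show that the residual vanishes. The scalar part of this argument is quoted as a lemma in [6]. Versions of it are written out in [7, Theorem 1], [9, Example 2.5] and [10, Theorem 4]. Monotone energies are also used in [7] and [10], but they require nondecreasing and suitably small inertial parameters, which the rule of [6] does not guarantee.

We show that for $a<1$ these steps can be replaced by one observation. If $K$ is large, then from some index on

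$$E_n=\|x_n-p\|^2+\frac Kn$$

is nonincreasing, because $E_n\le E_{n-1}$ implies $E_{n+1}\le E_n$. Boundedness, the vanishing of the residual and convergence all follow from this induction.

The extragradient estimate that we use (Lemma 3.1) is Korpelevich's, and the expansion leading to (2) is that of [8]. Both are proved below. Correcting a distance by a vanishing term is familiar from the theory of quasi-Fejér sequences [11], as is the concluding cluster point argument. Our contribution is the explicit correction $K/n$ and the induction that absorbs the inertial term, which we have not found in earlier work.

Three points in the statements of [6] need correction or clarification.

1. The algorithm is stated for all $a>0$, although the lemma quoted in its analysis requires $a<1$. The convergence theorem is false for every $a\ge1$ (Example 1). We prove it for all $a\in(0,1)$, which is exactly the range in which it holds.
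2. The Lipschitz inequality is applied in [6] at the points $\omega_n$, which may lie outside $C$. We therefore read the hypothesis as Lipschitz continuity on $R^m$. Lipschitz continuity on $C$ alone is insufficient (Example 3).
3. The Q-linear rate claimed under strong pseudomonotonicity in [6, Theorem 3.2] is false (Example 2). Theorem 3.2 below replaces it.

Section II fixes notation. Section III contains the algorithm, the proof and two supplementary results. Section IV gives the counterexamples.

## II. Preliminaries

Let $P_C(u)$ denote the point of $C$ nearest to $u$.

*Definition 2.1:* The operator $F$ is

(1) pseudomonotone on $C$ if, for $x,y\in C$, the inequality $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$;

(2) $\gamma$-strongly pseudomonotone on $C$, where $\gamma>0$, if the same inequality implies $\langle F(y),y-x\rangle\ge\gamma\|y-x\|^2$;

(3) $L$-Lipschitz continuous, where $L>0$, if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in R^m$.

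We use two textbook properties of the projection [1]. It is continuous, and

$$\langle u-P_C(u),v-P_C(u)\rangle\le0,\quad\forall u\in R^m,\ v\in C.\tag{3}$$

In particular, if $x=P_C(x-\lambda F(x))$ for some $\lambda>0$, then $x\in C^*$. We also use the identity

$$2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2.\tag{4}$$

## III. Main results

The hypotheses and the algorithm are those of [6].

*Condition 1:* $C$ is closed and convex, and $C^*\ne\emptyset$.

*Condition 2:* $F$ is $L$-Lipschitz continuous on $R^m$ and pseudomonotone on $C$.

*Condition 3:* $F$ is $L$-Lipschitz continuous on $R^m$ and $\gamma$-strongly pseudomonotone on $C$.

**Algorithm 1** ([6, Algorithm 2])

**Initialization** Take $x_0,x_1\in C$, $\rho,\delta\in(0,1)$ and $\lambda_1,a>0$. Put $n=1$.

**Step 1** Put $\omega_n=x_n+a_n(x_n-x_{n-1})$, where $a_n=a$ if $x_n=x_{n-1}$, and otherwise

$$a_n=\min\Big\{a,\ \frac1{n^2\|x_n-x_{n-1}\|^2}\Big\}.$$

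**Step 2** Put

$$y_n=P_C(\omega_n-\lambda_nF(\omega_n)),\qquad x_{n+1}=P_C(\omega_n-\lambda_nF(y_n)).$$

**Step 3** Stop if $y_n=\omega_n$. Otherwise put

$$\lambda_{n+1}=\begin{cases}\lambda_n,&\text{if }\lambda_n\|F(\omega_n)-F(y_n)\|\le\rho\|\omega_n-y_n\|,\\ \delta\lambda_n,&\text{if not,}\end{cases}$$

increase $n$ by one and return to Step 1.

If the algorithm stops, then $y_n\in C^*$ by (3). The results of this section therefore concern runs that do not stop.

*Remark 1:* For $L$-Lipschitz $F$, the step is reduced only when $\lambda_nL>\rho$. Hence $\lambda_n\ge\lambda_*:=\min\{\lambda_1,\delta\rho/L\}$, and there are only finitely many reductions. So there are $n_0$ and $\lambda\ge\lambda_*$ such that

$$\lambda_n=\lambda,\qquad\lambda\|F(\omega_n)-F(y_n)\|\le\rho\|\omega_n-y_n\|,\quad\forall n\ge n_0.\tag{5}$$

Also, Step 1 gives $0<a_n\le a$ and

$$a_n\|x_n-x_{n-1}\|^2\le\frac1{n^2},\qquad\|\omega_n-x_n\|\le\frac{\sqrt a}n.\tag{6}$$

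*Lemma 3.1:* Let Conditions 1 and 2 hold, and put $s_n=(1-\rho^2)\|\omega_n-y_n\|^2$. For $p\in C^*$ and $n\ge n_0$,

$$\|x_{n+1}-p\|^2+s_n\le\|\omega_n-p\|^2-2\lambda\langle F(y_n),y_n-p\rangle\le\|\omega_n-p\|^2.\tag{7}$$

*Proof:* Write $w,y,z$ for $\omega_n,y_n,x_{n+1}$. By (3),

$$\langle w-z,p-z\rangle\le\lambda\langle F(y),p-z\rangle,\qquad\langle w-y,z-y\rangle\le\lambda\langle F(w),z-y\rangle.$$

Add these inequalities and apply (4) on the left:

$$\begin{aligned}&\|z-p\|^2-\|w-p\|^2+\|w-y\|^2+\|z-y\|^2\\&\qquad\le2\lambda\langle F(w)-F(y),z-y\rangle-2\lambda\langle F(y),y-p\rangle.\end{aligned}$$

By (5), the first term on the right is at most $2\rho\|w-y\|\|z-y\|\le\rho^2\|w-y\|^2+\|z-y\|^2$. This proves the first inequality in (7). The second follows from pseudomonotonicity, since $p\in C^*$ and $y\in C$. ■

*Theorem 3.1:* Let Conditions 1 and 2 hold and let $0<a<1$. Then the sequence $\{x_n\}$ of Algorithm 1 converges to a solution of (1).

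*Proof:* Fix $p\in C^*$ and put $\varphi_n=\|x_n-p\|^2$. Expanding the square and using (4), we have

$$\|\omega_n-p\|^2=\varphi_n+a_n(\varphi_n-\varphi_{n-1})+(1+a_n)a_n\|x_n-x_{n-1}\|^2.$$

With (6) and (7), this gives

$$\varphi_{n+1}-\varphi_n+s_n\le a_n(\varphi_n-\varphi_{n-1})+\frac2{n^2},\quad\forall n\ge n_0.\tag{8}$$

Fix $N\ge n_0$ with $\frac{N-1}{N+1}>a$. Put $E_n=\varphi_n+K/n$, where $K>0$ is so large that

$$E_N\le E_{N-1}\qquad\text{and}\qquad a+\frac2K\le\frac{N-1}{N+1}.$$

Suppose that $n\ge N$ and $E_n\le E_{n-1}$, that is, $\varphi_n-\varphi_{n-1}\le\frac K{n(n-1)}$. Then (8) yields

$$\varphi_{n+1}-\varphi_n+s_n\le\frac{aK+2}{n(n-1)}\le\frac K{n(n+1)},$$

that is,

$$E_{n+1}+s_n\le E_n.\tag{9}$$

Since $s_n\ge0$, induction proves (9) for all $n\ge N$. As $E_n\ge\varphi_n\ge0$, it follows that $\{x_n\}$ is bounded and $s_n\to0$.

Take a convergent subsequence $x_{n_i}\to\bar x$. Then $\omega_{n_i}\to\bar x$ by (6), and $y_{n_i}\to\bar x$ because $s_n\to0$. Passing to the limit in Step 2 gives $\bar x=P_C(\bar x-\lambda F(\bar x))$, so $\bar x\in C^*$.

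Now use (9) with $p=\bar x$ and the corresponding $K$. The sequence $E_n$ is eventually nonincreasing and $E_{n_i}\to0$. Therefore $\|x_n-\bar x\|^2\le E_n\to0$. ■

*Remark 2:* The induction uses the pointwise bound $1/n^2$ built into the algorithm, whereas (2) retains only its summability. This is why the general lemma of [8] can be dispensed with.

The proof of the main theorem is complete. The next two results describe what remains true for arbitrary $a$. The first applies to the choice made in the experiments of [6], where $C$ is a box and $a=1$.

*Proposition 3.1:* Let Conditions 1 and 2 hold and let $C$ be bounded. Then $\operatorname{dist}(x_n,C^*)\to0$ for every $a>0$.

*Proof:* Write $d(x)=\operatorname{dist}(x,C^*)$. Taking the infimum over $p$ in (7) gives $d(x_{n+1})^2+s_n\le d(\omega_n)^2$ for $n\ge n_0$. By (6), $\{\omega_n\}$ is bounded and $D:=\limsup d(x_n)=\limsup d(\omega_n)$. Choose $n_i$ with $d(x_{n_i+1})\to D$ and $\omega_{n_i}\to\bar x$. Then

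$$D^2+\limsup_i s_{n_i}\le d(\bar x)^2\le D^2.$$

Thus $s_{n_i}\to0$, so $\bar x\in C^*$ as above, and $D=d(\bar x)=0$. ■

We turn to the rate. R-linear rates for related inertial schemes with restricted parameters are known [10], [12], and part (2) below is a result of that kind.

*Theorem 3.2:* Let Conditions 1 and 3 hold. Put $\kappa=\min\{1-\rho^2,2\gamma\lambda_*\}$ and $\sigma=\sqrt{1-\kappa/2}$. Then problem (1) has a unique solution $x^*$, and the following hold.

(1) For every $a>0$, $\|x_n-x^*\|=O(1/n)$.

(2) If $\beta:=\sigma(1+2a)<1$, then $\|x_n-x^*\|=O(\beta^{n/2})$.

*Proof:* If $p,q\in C^*$, then $\gamma\|q-p\|^2\le\langle F(q),q-p\rangle\le0$, which proves uniqueness. Next,

$$s_n+2\lambda\langle F(y_n),y_n-x^*\rangle\ge\kappa\big(\|\omega_n-y_n\|^2+\|y_n-x^*\|^2\big)\ge\frac\kappa2\|\omega_n-x^*\|^2.$$

Put $e_n=\|x_n-x^*\|$. By (7), $e_{n+1}\le\sigma\|\omega_n-x^*\|$ for $n\ge n_0$. Hence (6) gives

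$$(n+1)e_{n+1}\le\sigma\Big(1+\frac1n\Big)\big(ne_n+\sqrt a\big).$$

The factor $\sigma(1+1/n)$ is eventually at most $(1+\sigma)/2<1$, so $\{ne_n\}$ is bounded. This proves part (1).

Step 1 also gives $\|\omega_n-x^*\|\le(1+a)e_n+ae_{n-1}$. Thus $e_{n+1}\le\beta\max\{e_n,e_{n-1}\}$ for $n\ge n_0$, and part (2) follows by induction. ■

## IV. Counterexamples

These examples justify the three points listed in Section I. None of them is needed for the proof of Theorem 3.1.

**Example 1** *Convergence can fail for every $a\ge1$.* Let $C$ be the closed unit disc in $R^2$, and take $F=0$, $x_0=(1,0)$ and $x_1=(0,1)$. Conditions 1 and 2 hold.

Suppose that $x_{n-1}$ is a unit vector and $x_n$ is its counterclockwise rotation through $\theta_n\in(0,\pi/2]$. This is true for $n=1$. In rotated coordinates with $x_n=(1,0)$,

$$\omega_n=\big(1+a_n(1-\cos\theta_n),\ a_n\sin\theta_n\big)\notin C.$$

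So the algorithm does not stop, and $x_{n+1}=\omega_n/\|\omega_n\|$ is the rotation of $x_n$ through some $\theta_{n+1}\in(0,\pi/2)$. Put $t_n=\tan(\theta_n/2)=(1-\cos\theta_n)/\sin\theta_n\le1$. Then

$$\tan\theta_{n+1}\le\|\omega_n-x_n\|\le\frac{\sqrt a}n,\qquad\cot\theta_{n+1}=\frac1{a_n\sin\theta_n}+t_n.$$

Since $t_1=1$ and $t_n\le\frac12\tan\theta_n$ for $n\ge2$, the first relation gives $t_n\le\sqrt a/n$ for all $n$. There are two cases in the second relation.

- If $a_n=a\ge1$, then $\cot\theta_{n+1}\le\cot\theta_n+2t_n\le\cot\theta_n+2$.
- Otherwise $1/a_n=2n^2(1-\cos\theta_n)$, and $\cot\theta_{n+1}=(2n^2+1)t_n\le3\sqrt a\,n$.

Starting from $\cot\theta_1=0$, induction yields

$$\frac1{3\sqrt a\,n}\le\tan\theta_{n+1}\le\frac{\sqrt a}n.$$

Hence $\theta_n\to0$ and $\sum_n\theta_n=\infty$. Every point of the unit circle is therefore a cluster point of $\{x_n\}$.

**Example 2** *For every $a>0$, there are data satisfying Conditions 1 and 3 and $\lambda_1<1/L$ for which the error is not $o(1/n)$.* Identify $C=R^2$ with the complex plane. For $0<\gamma<1/2$, put

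$$b=\sqrt{1-\gamma+\gamma^2},\qquad c=(1-2\gamma)b,\qquad\zeta=\gamma+ib,\qquad F(z)=\zeta z.$$

Since $c\to1$ as $\gamma\to0$, we can fix $\gamma$ with $c(1+a)>1$. The operator $F$ is $\gamma$-strongly monotone, $L=|\zeta|=\sqrt{1-\gamma+2\gamma^2}<1$, and $x^*=0$. Take $\lambda_1=1$, $\rho\in[L,1)$, $x_0=-1$ and $x_1=1$. The step size never changes, and

$$y_n=(1-\zeta)\omega_n,\qquad x_{n+1}=(1-\zeta+\zeta^2)\omega_n=-ic\,\omega_n.$$

Let $Q=\{z:\operatorname{Re}z\ge0,\ \operatorname{Im}z\le0\}$. We claim that $x_n\ne0$ and $v_n:=-x_{n-1}/x_n\in Q$ for all $n\ge1$. This is clear for $n=1$. If it holds for $n$, then $\omega_n=g_nx_n$, where $g_n=1+a_n+a_nv_n\in Q$ and $|g_n|\ge1+a_n$. Hence $x_{n+1}\neq0$ and $v_{n+1}=-i\,\overline{g_n}/(c|g_n|^2)\in Q$, which proves the claim.

It follows that the algorithm never stops and that

$$|x_{n+1}|\ge c(1+a_n)|x_n|.$$

If $a_n=a$ for all large $n$, then $|x_n|\to\infty$, contrary to Theorem 3.2. So $a_n<a$ infinitely often, and at those indices $|x_n-x_{n-1}|>1/(n\sqrt a)$. Thus $\limsup n|x_n|>0$, and the convergence is neither Q-linear nor R-linear. The gap in [6] occurs at its inequality (27), where $\omega_n$ is replaced by $x_n$ on the ground that $\omega_n-x_n\to0$.

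**Example 3** *Lipschitz continuity on $C$ alone is insufficient.* Let $C=[0,\infty)$, with $F(x)=x-1$ on $C$ and $F(x)=1$ for $x<0$. On $C$, the operator is Lipschitz continuous and strongly monotone, and $C^*=\{1\}$. Take $a=1/2$, $\delta=1/4$, $\lambda_1=3/16$, $x_0=1$, $x_1=1/4$ and any $\rho\in(0,1)$.

Put $h=4^{-n}$ and suppose that $x_{n-1}=4h$, $x_n=h$ and $\lambda_n=3h/4$, as is true for $n=1$. Then $a_n=1/2$, $\omega_n=-h/2$, $y_n=0$ and $x_{n+1}=h/4$. The test in Step 3 fails because $3h/2>\rho h/2$, so $\lambda_{n+1}=3h/16$. By induction, $x_n=4^{-n}\to0\notin C^*$.

## V. Conclusions

Under Conditions 1 and 2, the algorithm of Guo and Zhao converges for every $a\in(0,1)$. The proof consists of the classical extragradient estimate, one induction for $\|x_n-p\|^2+K/n$, and a cluster point argument. No value $a\ge1$ can be admitted under these hypotheses. Under Conditions 1 and 3, the error is $O(1/n)$ for every $a>0$, and this order cannot be improved in general. The rate is R-linear when $\sigma(1+2a)<1$.
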